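\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Var}{Var}
\def\s{{\mathbb S}}
\def\R{{\mathbf R}}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\def\me{\mathrm{me}_1}

\begin{document}

\title{\LARGE\bf Intrinsic dimension of a dataset: how little does it take to meet the axioms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov formulated three axioms for the intrinsic dimension of a dataset and stated that his concentration dimension satisfies them. We give a short, self-contained proof that the axioms can be met: it suffices to take the reciprocal of the largest variance of a $1$-Lipschitz function with values in $[-1,1]$. The proof needs no isoperimetric inequality, no volumes of spherical caps and no integration over scales. A change of function is unavoidable, because the original statement is false: the concentration dimension violates the continuity axiom already on spaces with at most three points. We also prove a corrected statement. The concentration dimension satisfies the other two axioms, lies within a factor of $4$ of a function satisfying all three (the factor is optimal), and is continuous at every space that does not split into two separated halves of equal measure.
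\end{abstract}

\section{Introduction}

Can one number detect the curse of dimensionality, vary continuously with the dataset, and be of order $n$ for the sphere $\s^n$? Pestov \cite{Pe07} turned these demands into three axioms. His main result \cite[Theorem 4]{Pe07} says that they can be met, namely by the {\em concentration dimension} $\dim_\alpha$. The proof there postpones continuity to another publication, and treats the spheres by means of Gaussian concentration bounds and L\'evy's calculations with caps. Further dimension functions were proposed in \cite{Pe08} and by Hanika, Schneider and Stumme \cite{HSS}. Each of these constructions first optimizes over features, or sets, at a fixed threshold, and then integrates over all thresholds.

Here we prove the existence theorem, for all spaces and with the axioms unchanged, by optimizing a single second moment. The first axiom then reduces to Chebyshev's inequality, the second to the fact that close bounded functions have close variances, and the third to the Cauchy--Schwarz inequality along a random great circle.

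The assertion about the particular function $\dim_\alpha$ cannot be proved as it stands. We show that an outlier of arbitrarily small mass, placed between two equal clusters, multiplies $\dim_\alpha$ by about $4$. We then prove that this is the worst that can happen, and that a discontinuity can only occur at a space made of two equal clusters.

The existence proof is contained in Subsection \ref{ss:var}. It does not depend on the counterexample and the correction, which follow in Subsections \ref{ss:counter} and \ref{ss:correct}.

\section{Preliminaries}

\subsection{Datasets and features}
A dataset is modelled by a complete separable metric space $(X,d)$ with a Borel probability measure $\mu$, called a {\em space} for short. All subsets are Borel. A {\em feature} is a $1$-Lipschitz function $f\colon X\to\R$. An example is the distance $d_A$ to a non-empty set $A$. We write $A_r=\{d_A<r\}$, and $d(A,B)$ for the infimum of distances between points of $A$ and points of $B$. Means and variances refer to $\mu$. Recall that, for bounded $f$ and independent $x,y$ with law $\mu$,
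\begin{equation}\label{eq:var}
\Var f=\min_{c\in\R}\E(f-c)^2=\tfrac12\,\E\bigl(f(x)-f(y)\bigr)^2.
\end{equation}
The unit sphere $\s^n\subset\R^{n+1}$, $n\geq1$, carries the Euclidean distance and the uniform probability measure.

\subsection{Concentration function}
For $\e>0$ put
\[\alpha_X(\e)=\sup\{\mu(B)\colon \mu(A)\geq\tfrac12,\ d(A,B)\geq\e\}.\]
The best choice of $B$ is $X\setminus A_\e$, so this is the usual {\em concentration function} $1-\inf\mu(A_\e)$ of \cite{L,Pe07}. It is non-increasing and bounded by $\frac12$. If $M$ is a median of a feature $f$, the choices $A=\{f\leq M\}$ and $A=\{f\geq M\}$ give
\begin{equation}\label{eq:median}
\mu\{\abs{f-M}\geq\e\}\leq2\alpha_X(\e).
\end{equation}
A sequence $(X_n)$ is a {\em L\'evy family} if $\alpha_{X_n}(\e)\to0$ for every $\e>0$. This is the standard form of the notion, and the one used in the proof of \cite[Theorem 4]{Pe07}.

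\subsection{Gromov distance}
A {\em parametrization} of $X$ is a Borel map $\phi\colon[0,1]\to X$ carrying the Lebesgue measure $\lambda$ to $\mu$. Functions on $[0,1]$ are compared by
\[\me(u,w)=\inf\{\e>0\colon\lambda\{\abs{u-w}>\e\}<\e\}.\]
Given parametrizations $\phi$ of $X$ and $\psi$ of $Y$, pull back all features of the two spaces to $[0,1]$ and take the Hausdorff distance between the resulting two sets. Its infimum over $\phi,\psi$ is the {\em Gromov distance} $d_{conc}(X,Y)$ \cite{Gr}.

Thus, if $d_{conc}(X,Y)<\delta$, there are $\phi,\psi$ such that each feature $f$ on $X$ is matched by a feature $g$ on $Y$ with
\begin{equation}\label{eq:match}
\lambda\{\abs{f\circ\phi-g\circ\psi}>\delta\}<\delta,
\end{equation}
and conversely.

\section{Main results}

\subsection{The axioms}
Following \cite{Pe07}, call a function $\partial$ from spaces to $[0,+\infty]$ an {\em intrinsic dimension function} if the following hold.

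\subsubsection{concentration} $\partial(X_n)\to\infty$ exactly when $(X_n)$ is a L\'evy family.

\subsubsection{continuity} $\partial(X_n)\to\partial(X)$ whenever $d_{conc}(X_n,X)\to0$.

\subsubsection{normalization} $\partial(\s^n)=\Theta(n)$.

\subsection{\label{ss:var}Example: variance dimension}
Put
\[v(X)=\sup\{\Var f\colon f\mbox{ a feature on }X,\ \abs f\leq1\}\]
and $\dim_{var}(X)=1/v(X)$, where $1/0=+\infty$.

\begin{theorem}\label{th:main}
Axioms 1--3 hold for $\dim_{var}$. More precisely, for all spaces $X,Y$, all $0<\e\leq1$ and all $n\geq1$,
\begin{gather}
\tfrac12\e^2\alpha_X(\e)\leq v(X)\leq\e^2+8\alpha_X(\e),\label{eq:one}\\
\abs{v(X)-v(Y)}\leq8\,d_{conc}(X,Y),\label{eq:two}\\
\frac1{n+1}\leq v(\s^n)\leq\frac{\pi^2}{2n}.\label{eq:three}
\end{gather}
\end{theorem}

\begin{proof}
The three estimates imply the three axioms, in this order.

{\em Estimate (\ref{eq:one}).} Let $\mu(A)\geq\frac12$ and $d(A,B)\geq\e$, so that $\mu(A)\geq\mu(B)$. The feature $\min(d_A,\e)$ equals $0$ on $A$ and $\e$ on $B$. If $m$ is its mean, its variance is at least
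\[\mu(B)\bigl(m^2+(\e-m)^2\bigr)\geq\tfrac12\e^2\mu(B).\]
In the other direction, if a feature $f$ with $\abs f\leq1$ has median $M$, then $(f-M)^2\leq4$, and (\ref{eq:median}) gives
\[\Var f\leq\E(f-M)^2\leq\e^2+4\cdot2\alpha_X(\e).\]

{\em Estimate (\ref{eq:two}).} Let $d_{conc}(X,Y)<\delta$, let $f$ be a feature on $X$ with $\abs f\leq1$, and take $g$ as in (\ref{eq:match}). Truncating $g$ to $[-1,1]$ preserves (\ref{eq:match}), so assume $\abs g\leq1$, and put $c=\E g$. On $[-1,1]$ the function $t\mapsto(t-c)^2$ is $4$-Lipschitz with values in $[0,4]$. Hence $(f\circ\phi-c)^2$ and $(g\circ\psi-c)^2$ differ by at most $4$ on the exceptional set in (\ref{eq:match}), and by at most $4\delta$ elsewhere. Therefore
\[\Var f\leq\E(f-c)^2\leq\E(g-c)^2+8\delta\leq v(Y)+8\delta.\]
Take the supremum over $f$, and exchange $X$ and $Y$.

{\em Estimate (\ref{eq:three}).} The $n+1$ coordinates on $\s^n$ have mean zero and equal variances adding up to $1$. This is the lower bound.

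For the upper bound we carry out the rotation argument of Maurey and Pisier \cite{Pi} on the sphere. A feature $f$ extends to the $1$-Lipschitz function $z\mapsto\min_{x\in\s^n}(f(x)+\abs{z-x})$ on $\R^{n+1}$, which is the uniform limit of its mollifications. So we may assume that $f$ is smooth on $\R^{n+1}$ with $\abs{\nabla f}\leq1$.

Let $(p,q)$ be a uniformly random orthonormal pair in $\R^{n+1}$, and $\gamma(t)=p\cos t+q\sin t$. For each $t$ the pair $(\gamma(t),\gamma'(t))$ is orthonormal, and its law is invariant under $O(n+1)$. Given $\gamma(t)$, the velocity $\gamma'(t)$ is thus a uniform unit vector in the $n$-dimensional space $\gamma(t)^\perp$, whence
\[\E\langle\nabla f(\gamma(t)),\gamma'(t)\rangle^2\leq1/n.\]
By the Cauchy--Schwarz inequality, for $0\leq\theta\leq\pi$,
\begin{align*}
&\E\bigl(f(\gamma(\theta))-f(\gamma(0))\bigr)^2\\
&\qquad\leq\theta\int_0^\theta\E\langle\nabla f(\gamma(t)),\gamma'(t)\rangle^2\,dt\leq\frac{\pi^2}n.
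\end{align*}
Two independent uniform points of $\s^n$, conditioned on the angle $\theta$ between them, have the law of $(\gamma(0),\gamma(\theta))$: both laws are invariant under $O(n+1)$, which is transitive on such pairs. Averaging over $\theta$ and using (\ref{eq:var}), we get $2\Var f\leq\pi^2/n$.
\end{proof}

\begin{remark}
The calibration is in fact much better than Axiom 3 requires. The classical Poincar\'e inequality $\Var f\leq\frac1n\E\abs{\nabla f}^2$ for smooth $f$ on $\s^n$, which we have not needed, improves (\ref{eq:three}) to $n\leq\dim_{var}(\s^n)\leq n+1$.
\end{remark}

\subsection{\label{ss:counter}The concentration dimension of Pestov}
The function considered in \cite{Pe07} is
\[\dim_\alpha(X)=\frac1{(2a(X))^2},\qquad a(X)=\int_0^1\alpha_X(\e)\,d\e.\]
It does not satisfy Axiom 2.

\begin{example}\label{ex:three}
Let $D=\{0,1\}\subset\R$, with equal masses. Then $\alpha_D=\frac12$ on $(0,1]$, and $\dim_\alpha(D)=1$. Fix $t\in[\frac12,1)$, and let $Y_k=\{0,t,1\}\subset\R$, $k\geq1$, carry the respective masses
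\[\frac k{2k+1},\qquad\frac1{2k+1},\qquad\frac k{2k+1}.\]
Non-decreasing parametrizations of $D$ and $Y_k$ agree outside a set of measure $1/(2k+1)$. Every feature on $Y_k$ restricts to one on $D$, and every feature on $D$ extends affinely to one on $Y_k$. So $d_{conc}(Y_k,D)\leq1/(2k+1)\to0$.

A subset of $Y_k$ has measure at least $\frac12$ exactly when it has at least two points, and then every point of $Y_k$ is at a distance at most $t$ from it. Hence $\alpha_{Y_k}(\e)=0$ for $\e>t$. For $0<\e\leq t$ the pair $A=\{t,1\}$, $B=\{0\}$ is optimal, and $\alpha_{Y_k}(\e)=k/(2k+1)$. Consequently,
\[\dim_\alpha(Y_k)=\left(\frac{2k+1}{2kt}\right)^2\longrightarrow\frac1{t^2}\neq\dim_\alpha(D).\]
For $t=\frac12$ the limit is $4$.
\end{example}

No convention about ties at the median removes the difficulty. The spaces $Y_k$ have no subsets of measure $\frac12$, and the limit depends on $t$, so no value at $D$ would restore continuity.

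\subsection{\label{ss:correct}The corrected statement}
Call a space {\em evenly split} if it contains two sets of measure $\frac12$ at a positive distance from each other. A space with connected support is not evenly split, and neither is a set of odd cardinality with the normalized counting measure.

\begin{theorem}\label{th:correct}
The concentration dimension has the following properties.
\begin{itemize}
\item[(i)] It satisfies Axioms 1 and 3.
\item[(ii)] There is an intrinsic dimension function $\partial$ such that $\partial\leq\dim_\alpha\leq4\partial$ on all spaces. This is false with any smaller constant in place of $4$.
\item[(iii)] If $X$ is not evenly split and $(X_n)$ is any sequence with $d_{conc}(X_n,X)\to0$, then $\dim_\alpha(X_n)\to\dim_\alpha(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Axiom 1 follows from the inequalities $\e\alpha_X(\e)\leq a(X)\leq\e+\alpha_X(\e)$, valid for $0<\e\leq1$. With $v=v(\s^n)$, estimates (\ref{eq:one}) and (\ref{eq:three}) give
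\[a(\s^n)\leq\int_0^\infty\min\left(\frac12,\frac{2v}{\e^2}\right)d\e=2\sqrt v\leq\pi\sqrt{2/n}.\]
The sets $A=\{x_1\leq0\}$ and $B=\{x_1\geq\e\}$ show that $a(\s^n)\geq\E x_1^+$. A standard Gaussian vector $G$ in $\R^{n+1}$ has a uniform direction, independent of its length, so
\[1/\sqrt{2\pi}=\E G_1^+=\E\abs G\cdot\E x_1^+\leq\sqrt{n+1}\;a(\s^n).\]
Thus $n/(8\pi^2)\leq\dim_\alpha(\s^n)\leq\pi(n+1)/2$.

(ii) We begin with two standard observations (cf.\ \cite{L,OS}). First,
\begin{equation}\label{eq:grow}
\mu(B)>\alpha_X(r)\quad\mbox{implies}\quad\mu(B_r)>\tfrac12,
\end{equation}
since otherwise $A=X\setminus B_r$ would contradict the definition of $\alpha_X(r)$.

Second, separated sets can be {\em transferred}. Let $d_{conc}(X,Y)<\delta$, and let $A,B\subseteq X$ be non-empty with $d(A,B)\geq\e+2\delta$. Match $f=d_A$ with $g$ as in (\ref{eq:match}). Then $A'=\{g\leq\delta\}$ and $B'=\{g\geq\e+\delta\}$ satisfy $d(A',B')\geq\e$ and
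\[\mu_Y(A')\geq\mu_X(A)-\delta,\qquad\mu_Y(B')\geq\mu_X(B)-\delta.\]

The loss of $\delta$ may destroy the condition $\mu(A)\geq\frac12$, as it does in Example \ref{ex:three}. So we treat the two sets alike, as in Gromov's separation distance \cite{Gr}:
\[\beta_X(\e)=\sup\{\min(\mu(A),\mu(B))\colon d(A,B)\geq\e\}.\]
Put $b(X)=\int_0^1\beta_X(\e)\,d\e$ and $\partial=(2b)^{-2}$. We have
\[\alpha_X(\e)\leq\beta_X(\e)\leq\alpha_X(\e/2).\]
The first inequality is clear. The second follows from (\ref{eq:grow}), because the disjoint sets $A_{\e/2}$ and $B_{\e/2}$ cannot both have measure greater than $\frac12$. Hence $a\leq b\leq2a$, that is, $\partial\leq\dim_\alpha\leq4\partial$, and $\partial$ inherits Axioms 1 and 3 from (i). If $d_{conc}(X,Y)<\delta$, transfer gives
\begin{equation}\label{eq:shift}
\beta_X(\e+2\delta)\leq\beta_Y(\e)+\delta,
\end{equation}
and likewise with $X,Y$ exchanged. Integrating and using $\beta\leq\frac12$, we obtain $\abs{b(X)-b(Y)}\leq2\delta$, and so Axiom 2 holds.

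Conversely, if $\partial'$ satisfies Axiom 2 and $\partial'\leq\dim_\alpha\leq C\partial'$, then Example \ref{ex:three} with $t=\frac12$ yields
\[4=\lim\dim_\alpha(Y_k)\leq C\partial'(D)\leq C\dim_\alpha(D)=C.\]

(iii) Fix $r>0$. We first check that $\beta_X(r)<\frac12$ (cf.\ \cite[Lemma 4.1]{OS}). Otherwise there are sets $A^k,B^k$ with $d(A^k,B^k)\geq r$ whose measures both tend to $\frac12$. A subsequence of the features $\min(d_{A^k},r)$ converges on a countable dense set, hence everywhere, to a feature $f\colon X\to[0,r]$. By bounded convergence, $\E[f(r-f)]=0$ and $\E f=r/2$. Then $\{f=0\}$ and $\{f=r\}$ split $X$ evenly, a contradiction.

Choose $0<\delta\leq r/2$ with $\beta_X(r)<\frac12-2\delta$, and let $d_{conc}(X,Y)<\delta$. By monotonicity and (\ref{eq:shift}), both $Z=X$ and $Z=Y$ satisfy
\begin{equation}\label{eq:both}
\alpha_Z(2r)\leq\beta_Z(r+2\delta)\leq\beta_X(r)+\delta<\tfrac12-\delta.
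\end{equation}
Let $A,B\subseteq X$ be non-empty with $\mu_X(A)\geq\frac12$ and $d(A,B)\geq\e+3r$. Transfer them to $A',B'\subseteq Y$ with $d(A',B')\geq\e+2r$. As $\mu_Y(A')\geq\frac12-\delta$, the set $(A')_{2r}$ has measure greater than $\frac12$ by (\ref{eq:grow}) and (\ref{eq:both}). Its distance from $B'$ is at least $\e$. Therefore
\[\alpha_X(\e+3r)\leq\alpha_Y(\e)+\delta.\]
The same argument applies with $X,Y$ exchanged. Integration gives $\abs{a(X)-a(Y)}\leq\frac32r+\delta\leq2r$, and $r$ was arbitrary.
\end{proof}

In particular, \cite[Theorem 4]{Pe07} is true as stated on the class of spaces that are not evenly split.

\subsection{Some related constructions}
The closest earlier work, and the sources of our tools, are as follows.

$\bullet$ {\em Integrated observable diameter.} Hanika, Schneider and Stumme \cite{HSS} obtain a dimension function by integrating Gromov's observable diameter over its threshold. They allow restricted classes of features and use a revised list of axioms. Axiom 3 for their function rests on two-sided estimates of the observable diameters of spheres, customarily derived from L\'evy's isoperimetric inequality and the asymptotics of caps \cite{Sh}. Theorem \ref{th:main} dispenses with these estimates and with observable diameters altogether.

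$\bullet$ {\em Separation dimension.} In \cite[Example 7]{Pe08} Pestov proposes, without proof, a dimension function obtained by integrating the separation distance. Our $\beta_X$ is a generalized inverse of that distance, so the function $\partial$ in Theorem \ref{th:correct}(ii) is his separation dimension with distances cut off at $1$. The behaviour of separation distances under limits was studied by Ozawa and Shioya \cite{OS}.

$\bullet$ {\em Observable variance.} Without the restriction $\abs f\leq1$, the quantity $v(X)$ is well known. It is the spread constant of Alon, Boppana and Spencer \cite{ABS} and, up to normalization, the observable variance of Nakajima and Shioya \cite{NS}. Comparisons such as (\ref{eq:one}) are standard in concentration theory \cite{L}. The restriction is needed here, since a light but remote outlier could otherwise make the variance large.

$\bullet$ {\em The rotation argument} is due to Maurey and Pisier for Gaussian measures \cite{Pi}. See Bobkov and Volzone \cite{BV} for its extension to other rotation-invariant measures.

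We are not aware of an earlier use of the variance to verify the axioms, or of an earlier record of the discontinuity of $\dim_\alpha$ and its exact size.

\section{Conclusions}

Three elementary estimates on variances suffice to construct an intrinsic dimension function. The concentration dimension is not such a function, because the condition $\mu(A)\geq\frac12$ in its definition is unstable under small changes of the measure. The defect is limited to a factor of $4$ and to evenly split spaces, so it does not affect orders of magnitude or convergence to a connected manifold with a measure of full support. We have not addressed the cost of computation: like its predecessors, $\dim_{var}$ involves an optimization over a very large class of features.

\end{document}
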